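# CTP-M: The Critical Prediction Span for Accelerated Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Common-Trajectory Predictive Federated Learning (CTP-FL; Liu, 2026), clients average $K$ gradients along a shared path of span $h$, and the server then takes a step of size $\gamma$. Server momentum can be added at no communication cost. We ask how long the path must be for that momentum to accelerate, and answer up to absolute constants for smooth strongly convex objectives with condition number $\kappa$. Let $K\ge3$ and fix $h/\gamma\in[0,1]$. With the best constant stepsize and momentum, the number of rounds per constant-factor error reduction is $\Theta(\kappa)$ if $h<\gamma/2$, $\Theta(\kappa^{3/5})$ if $h=\gamma/2$, and $\Theta(\sqrt\kappa)$ if $h>\gamma/2$. We also determine the entire crossover, which has width $\kappa^{-1/5}$, uniformly in $K$. For arbitrary positively weighted queries along the predicted step, we identify one number, the *reach*, that separates these regimes. A half-step threshold was previously known for methods with one query per round. With several queries, the threshold is no longer determined by the behavior on quadratics, and the intermediate exponent $3/5$ appears.

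## 1 Introduction

CTP-FL spends the computation between two communications on query points that all clients share (Liu, 2026). The aggregated message therefore estimates a path average of the global gradient, however much the clients differ. The existing analysis bounds the effect of the path as a bias and obtains the same order of convergence as without prediction. It leaves open when the path improves on querying the current model.

**Where could the path matter?** Without momentum, every span requires $\Omega(\kappa)$ rounds, already on quadratics (Lemma B.1). With server momentum and no path, the method is Polyak's heavy ball, which also requires $\Omega(\kappa)$ rounds in the worst case (Goujaud et al., 2023). We study the combination, which we call CTP-M. With exact gradients and $m^r=x^r-x^{r-1}$, it reads

$$
x^{r+1}=x^r+\beta m^r-\frac{\gamma}{K}\sum_{k=0}^{K-1}\nabla F\Big(x^r+\frac{k\tau}{K-1}\,m^r\Big),\qquad \tau=\frac h\gamma. \tag{1}
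$$

Our question is how the best achievable rate depends on the relative span $\tau$ and on the placement of the queries.

**Is a path more than its midpoint?** On a quadratic, the average in (1) equals the gradient at the midpoint of the path. Consider the three equally weighted sets of offsets

$$
\{0.4\},\qquad\{0,\ 0.8\},\qquad\{0,\ 0.4,\ 0.8\}.
$$

For the same $(\gamma,\beta)$, they produce identical iterates on every quadratic. On smooth strongly convex functions, their optimally tuned round complexities are

$$
\Theta(\kappa),\qquad\Theta(\kappa^{3/5}),\qquad\Theta(\kappa^{1/2}),
$$

respectively. The effect of spreading the queries is thus polynomial in $\kappa$, and no quadratic model can detect it.

**Results and scope.** We consider full participation, constant parameters, and $0\le h\le\gamma$. The upper bounds are non-asymptotic and assume nothing about client dissimilarity. The lower bounds hold with exact gradients, identical clients, zero initial momentum, and dimension at most three. The best order obtained is Nesterov's $\sqrt\kappa$. Our results determine which paths attain it and how much the others lose.

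The contributions are:

- Matching upper and lower bounds for the uniform path, valid simultaneously for all $K\ge3$, $\tau\in[0,1]$ and $\kappa\ge1$, with a stochastic version of the upper bound.
- A classification of general query rules by their reach.
- The exact critical exponent $3/5$. For $K=2$ it holds on the whole interval $1/2\le\tau<1$.

## 2 Related Work

**Shared queries and server momentum.** The shared path and the recovery of its direction from consecutive models are due to Liu (2026). Server momentum was used for federated averaging by Hsu et al. (2019). Accelerated mini-batch SGD already has a heterogeneity-independent guarantee (Woodworth et al., 2020). Our stochastic bound has the same form, up to a logarithm, for every fixed $\tau>1/2$.

**One query per round.** The heavy ball (Polyak, 1964) can cycle (Lessard et al., 2016). Goujaud et al. (2023) used cycles on roots of unity to show that no tuning of it accelerates. Nesterov's method and the triple momentum method accelerate by querying one extrapolated point (Nesterov, 2004; Van Scoy et al., 2018).

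The closest work is Pasechnyuk-Vilensky and Takáč (2026b). They prove that a single query must lead by asymptotically half a step for acceleration, compute exact rate constants, and resolve the parameter layer near that threshold. In their setting a lead of exactly one half still accelerates. They also treat methods with finite memory, with one gradient evaluation per iteration. The half-step threshold for a single query is their result. What we add is the theory for several queries: the reach criterion, the exponent $3/5$, and the crossover law.

**Proof techniques.** Our lower bounds use the rotating orbits of Goujaud et al. (2023). The new ingredient is a potential built from two slightly misaligned polygons, which exploits the fact that one round's queries lie on different level sets. The smoothing step is a form of smooth convex interpolation (Taylor et al., 2017). The idea of adding a coordinate to start from rest appears in Pasechnyuk-Vilensky and Takáč (2026a).

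Our upper bounds use a mechanical energy with correction terms, as do Shi et al. (2022), Hernanz (2026) and Orvieto (2026). The last of these accelerates the heavy ball under higher-derivative bounds, which we do not assume. Averaging forces along a free flight is also used to control energy in Hamiltonian integration (Marazzato et al., 2019).

## 3 The Algorithm

### 3.1 Problem Setup

We minimize $F=\frac1N\sum_{i=1}^NF_i$ over $\mathbb R^d$. Let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient, in any finite dimension, and put $\kappa=L/\mu$. The minimizer is $x_*$, the minimum is $F_*$, and $\Delta=F(x^0)-F_*$.

### 3.2 A Common Trajectory with Server Momentum

> **Algorithm 1: CTP-M**
>
> **Input:** stepsize $\gamma>0$, momentum $\beta\in[0,1]$, span $h=\tau\gamma$, $K\ge2$, model $x^0$, direction $v^0=0$.
>
> For $r=0,\dots,R-1$:
> 1. The server sends $x^r$. For $r\ge1$, clients compute $v^r=(x^{r-1}-x^r)/\gamma$.
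> 2. Client $i$ takes one stochastic gradient at each point $x^r-\frac{kh}{K-1}v^r$, $0\le k<K$, and uploads their mean $u_i^r$.
> 3. The server sets $v^{r+1}=\beta v^r+\frac1N\sum_iu_i^r$ and $x^{r+1}=x^r-\gamma v^{r+1}$.

The choice $\beta=0$ is CTP-FL. For every $\beta$, a round sends one vector in each direction.

More generally, a *query rule* is a finitely supported probability measure $\nu$ on $[0,1]$. Clients upload the $\nu$-weighted mean of their gradients. With exact gradients and $m^r=-\gamma v^r$,

$$
m^{r+1}=\beta m^r-\gamma\int\nabla F(x^r+tm^r)\,\nu(dt),\qquad x^{r+1}=x^r+m^{r+1},\qquad m^0=0. \tag{2}
$$

Algorithm 1 uses the rule $\nu_{K,\tau}$ that puts mass $1/K$ on each offset $k\tau/(K-1)$.

### 3.3 Why Query Placement Changes the Rate

Define

$$
\operatorname{reach}(\nu)=\min_{0\le a\le1}\big\{a+\nu((a,1])\big\}. \tag{3}
$$

The expression in braces increases between atoms, so its minimum is attained at $0$ or at an atom. A single query at offset $t$ has reach $t$. For the uniform path with $\tau>0$, the value at the $k$-th node is affine in $k$. Hence

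$$
\operatorname{reach}(\nu_{K,\tau})=\min\{\tau,\ 1-1/K\}, \tag{4}
$$

which also holds for $\tau=0$.

**An energy interpretation.** This paragraph motivates the proofs and is not used in them. Rescale so that $\gamma=1$, and let $w=m^{r+1}-m^r$. An explicit step creates $\frac12\|w\|^2$ of excess kinetic energy. A rule of reach $p$ controls the objective up to the point $x^r+pm^r$, which recovers about $p\|w\|^2$. The balance changes sign at $p=1/2$.

At that value a residual energy gain of relative size $(\gamma L)^3$ remains, and the damping $1-\beta$ must absorb it. Critical damping in the flattest direction means $(1-\beta)^2=\gamma\mu$. Together these give $1-\beta\approx\kappa^{-3/5}$.

## 4 Theoretical Analysis

**Assumption 4.1 (Global objective).** Every $F_i$ is differentiable, and $F\in\mathcal F_{\mu,L}$.

**Assumption 4.2 (Stochastic gradients).** Given the past, the $NK$ stochastic gradients of a round are independent and unbiased, and each has variance at most $\sigma^2$.

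**Round complexity.** For the exact recursion (2), define

$$
\rho(\gamma,\beta)=\sup_{F\in\mathcal F_{\mu,L},\ x^0}\ \limsup_{r\to\infty}\|x^r-x_*\|^{1/r},
\qquad
T_\nu(\kappa)=\inf\frac1{1-\rho(\gamma,\beta)}.
$$

The infimum is over all $\gamma>0$ and $\beta\in[0,1]$ with $\rho(\gamma,\beta)<1$. Thus $T_\nu$ measures the rounds per constant-factor error reduction under the best tuning. For $|\delta|\le1/2$, let

$$
\mathcal T(\delta,\kappa)=
\begin{cases}
\delta^2\kappa,&\delta\le-\kappa^{-1/5},\\
\kappa^{3/5},&|\delta|\le\kappa^{-1/5},\\
\sqrt{\kappa/\delta},&\delta\ge\kappa^{-1/5}.
\end{cases} \tag{5}
$$

**Theorem 4.3 (Complexity of the uniform path).** There are absolute constants $c,C>0$ such that, for all $K\ge3$, $\tau\in[0,1]$ and $\kappa\ge1$,

$$
\boxed{\ c\,\mathcal T(\tau-\tfrac12,\kappa)\ \le\ T_{\nu_{K,\tau}}(\kappa)\ \le\ C\,\mathcal T(\tau-\tfrac12,\kappa).\ }
$$

In particular, no number of additional queries compensates for a short path.

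**Theorem 4.4 (Stochastic convergence).** Let Assumptions 4.1 and 4.2 hold, with $K\ge3$ and $\tau\in[0,1]$. Choose

$$
0<\theta\le\frac1{1120\,\mathcal T(\tau-\frac12,\kappa)},\qquad\beta=1-\theta,\qquad\gamma=\frac{\theta^2}\mu.
$$

Then Algorithm 1 satisfies, for every $R\ge0$,

$$
\boxed{\ \mathbb E F(x^R)-F_*\le2\Delta e^{-\theta R/13}+\frac{14\,\theta\sigma^2}{\mu NK}.\ }
$$

For $\sigma>0$, take $\theta$ to be the smaller of its upper limit and $\frac{13}R\log(e+\mu NKR\Delta/\sigma^2)$. The bound becomes $2\Delta e^{-cR/\mathcal T}+\widetilde O(\sigma^2/(\mu NKR))$.

**General query rules.** In the next theorem $\nu$ is fixed, $\kappa\to\infty$, and constants may depend on $\nu$.

**Theorem 4.5 (Classification by reach).** For every query rule $\nu$:

1. If $\operatorname{reach}(\nu)<1/2$, then $T_\nu(\kappa)=\Theta(\kappa)$.
2. If $\operatorname{reach}(\nu)>1/2$, then $T_\nu(\kappa)=\Theta(\sqrt\kappa)$.
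3. If $\operatorname{reach}(\nu)=1/2$, then $T_\nu(\kappa)=O(\kappa^{3/5})$. If in addition $\nu$ has at least two atoms and none at $1$, then

$$
\boxed{\ T_\nu(\kappa)=\Theta(\kappa^{3/5}).\ }
$$

Neither extra condition in part 3 can simply be dropped. A single query at $1/2$ accelerates (Pasechnyuk-Vilensky and Takáč, 2026b), and so does the following two-point rule.

**Proposition 4.6 (Two queries a full step apart).** $T_{\nu_{2,1}}(\kappa)=\Theta(\sqrt\kappa)$.

Appendix A proves the upper bounds, and Appendix B proves the lower bounds.

## 5 Comparison of Query Rules

We report no experiments. Table 1 applies the theorems and (4) to the uniform path and to two single-point baselines. A baseline can spend all its gradient evaluations at its one point, so computation and communication can be matched.

**Table 1.** Order of $T_\nu(\kappa)$ for fixed $\tau=h/\gamma$.

| Queries | $\tau<\frac12$ | $\tau=\frac12$ | $\frac12<\tau<1$ | $\tau=1$ |
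|---|---|---|---|---|
| Current model only | $\kappa$ | $\kappa$ | $\kappa$ | $\kappa$ |
| Path midpoint only | $\kappa$ | $\kappa$ | $\kappa$ | $\kappa^{1/2}$ |
| Uniform path, $K=2$ | $\kappa$ | $\kappa^{3/5}$ | $\kappa^{3/5}$ | $\kappa^{1/2}$ |
| Uniform path, $K\ge3$ | $\kappa$ | $\kappa^{3/5}$ | $\kappa^{1/2}$ | $\kappa^{1/2}$ |

The first row is due to Goujaud et al. (2023). The threshold in the second row is due to Pasechnyuk-Vilensky and Takáč (2026b), and its last entry is quoted from them. The last column is the span $h=\gamma$ analyzed by Liu (2026). With server momentum, that span accelerates for every $K\ge2$.

## 6 Conclusion

With server momentum, a shared path can reduce the round complexity from $\kappa$ to $\sqrt\kappa$. For a fixed uniform path with at least three queries, this happens exactly when the path covers more than half of the predicted step. At one half the complexity is $\kappa^{3/5}$. For general rules, the reach takes the place of the span.

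We have not treated client sampling, time-varying parameters, or spans beyond a full step. For rules of reach $1/2$ with an atom at $1$, other than $\nu_{2,1}$, we claim only that the complexity lies between $\sqrt\kappa$ and $\kappa^{3/5}$.

## Appendix A. Convergence Analysis of CTP-M

Both appendices use the normalization

$$
f=\gamma(F-F_*),\qquad s=\gamma L,\qquad q=\gamma\mu=s/\kappa,\qquad\theta=1-\beta.
$$

Thus $f\in\mathcal F_{q,s}$ and the stepsize is $1$. Other symbols are local to each appendix.

Translate so that $x_*=0$. We drop the round index and mark the next round by $+$. Write

$$
g_t=\nabla f(x+tm),\qquad g=g_0,\qquad G=\int g_t\,\nu(dt).
$$

One round is

$$
w:=m^+-m=-\theta m-G-\xi,\qquad x^+=x+m^+, \tag{6}
$$

where the noise $\xi$ has conditional mean zero. We use the standard inequality for convex $s$-smooth functions (Nesterov, 2004, Theorem 2.1.5):

$$
f(y)-f(z)-\langle\nabla f(z),y-z\rangle\ge\frac1{2s}\|\nabla f(y)-\nabla f(z)\|^2. \tag{7}
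$$

Adding it to its mirror image gives cocoercivity: $\langle\nabla f(y)-\nabla f(z),y-z\rangle\ge\frac1s\|\nabla f(y)-\nabla f(z)\|^2$.

**Lemma A.1 (Path inequality).** The inequality

$$
f(x+pm)-f(x)-p\langle g,m\rangle\le\langle G-g,m\rangle-\frac{c_0}s\big(\|G-g\|^2+\|g_p-g\|^2\big) \tag{8}
$$

holds for all $x,m$ in each of the following cases.

(i) $\nu=\nu_{K,\tau}$ with $K\ge3$, $0\le p\le\min\{\tau,3/5\}$, and $c_0=1/28$.

(ii) $\nu$ is any rule, $0\le p\le\operatorname{reach}(\nu)$, and $c_0\in(0,1/2]$ depends only on $\nu$.

*Proof.* The function $\chi(t)=\langle g_t-g,m\rangle$ is Lipschitz and nondecreasing, with $\chi(0)=0$. The left side of (8) is $D=\int_0^p\chi(t)\,dt$. Put $S=\int\chi\,d\nu=\langle G-g,m\rangle$.

(i) The case $\tau=0$ is trivial. Otherwise, monotonicity and a right Riemann sum give

$$
D\le\frac p\tau\int_0^\tau\chi(t)\,dt\le\frac{pK}{K-1}S\le\frac9{10}S.
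$$

Cocoercivity gives $\|g_t-g\|^2\le s\chi(t)$ for $t\le1$, so $\|G-g\|^2\le sS$ by Jensen's inequality. By (7), $\|g_p-g\|^2\le2sD$. The claim follows from $S-D\ge S/10\ge(S+2D)/28$.

(ii) List $\operatorname{supp}\nu\cup\{0,p\}$ as $0=t_0<\dots<t_M$. The case $M=0$ is trivial. The reach is at most the largest atom, so $t_M$ is that atom. Let $b>0$ be its mass.

By (3), $\psi(t)=\nu((t,1])-(p-t)_+$ is nonnegative. Fubini's theorem gives

$$
S-D=\int_0^{t_M}\psi(t)\chi'(t)\,dt.
$$

On $(t_{j-1},t_j)$, the function $\psi$ is affine with slope $1$ if $t_j\le p$, and is at least $b$ otherwise. In both cases $\psi(t)\ge b(t-t_{j-1})$. With $z_j=x+t_jm$, integration by parts and (7) give

$$
\int_{t_{j-1}}^{t_j}(t-t_{j-1})\chi'(t)\,dt
=f(z_{j-1})-f(z_j)-\langle g_{t_j},z_{j-1}-z_j\rangle
\ge\frac{\|g_{t_j}-g_{t_{j-1}}\|^2}{2s}.
$$

Each of $\|G-g\|^2$ and $\|g_p-g\|^2$ is at most $M\sum_j\|g_{t_j}-g_{t_{j-1}}\|^2$. Since $M\le|\operatorname{supp}\nu|+1$, we may take $c_0=b/(4|\operatorname{supp}\nu|+4)$. ∎

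**Lemma A.2 (Position term).** Suppose $q=\theta^2$ and $s\le1$. Let $J=\beta\langle x,m\rangle+\frac\theta2\|x\|^2$. Then

$$
-\tfrac12\|m\|^2\le\theta J\le2f(x)+\tfrac12\|m\|^2
$$

and

$$
J^+-J\le-f(x)+\tfrac52\|m\|^2+2\|w\|^2-\langle x,\xi\rangle.
$$

*Proof.* The first claim follows from Young's inequality and $\theta^2\|x\|^2\le2f(x)$. For the second, expanding with (6) gives

$$
J^+-J=-\langle x,G+\xi\rangle+(1-\tfrac\theta2)\|m+w\|^2.
$$

For $z=x+tm$ with $0\le t\le1$, convexity gives $\langle g_t,z\rangle\ge f(z)$. Smoothness gives $\langle g_t,x-z\rangle\ge f(x)-f(z)-\frac s2\|m\|^2$. Adding these and averaging over $t$ yields $\langle G,x\rangle\ge f(x)-\frac s2\|m\|^2$. Finally, $\|m+w\|^2\le2\|m\|^2+2\|w\|^2$. ∎

**Theorem A.3 (Contraction).** Let $|\delta|\le1/2$. Suppose (8) holds with a constant $c_0\le1/2$ for all $0\le p\le\min\{\frac12+\delta,\frac35\}$, and suppose $\mathbb E\|\xi\|^2\le\bar\sigma^2$ in every round. If $q=\theta^2$ and $0<\theta\le c_0/(40\,\mathcal T(\delta,\kappa))$, then

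$$
\mathbb Ef(x^R)\le2e^{-\theta R/13}f(x^0)+14\,\bar\sigma^2/\theta.
$$

*Proof.* **Parameters.** Put

$$
\Lambda=\max\{|\delta|,\kappa^{-1/5}\},\quad\eta=\frac\Lambda{10},\quad\bar p=\frac12+\eta,\quad p=\min\Big\{\frac12+\delta,\ \bar p\Big\},\quad\epsilon=\bar p-p.
$$

Since $\Lambda\le1$, we have $p\le\bar p\le3/5$. We claim that

$$
\theta\le\eta/4,\qquad s\le c_0\eta/8,\qquad4s\epsilon^2\le c_0\theta. \tag{9}
$$

If $\delta\ge\kappa^{-1/5}$, then $\mathcal T=\sqrt{\kappa/\Lambda}$ and $\epsilon=0$. Otherwise $\mathcal T=\kappa\Lambda^2\ge\sqrt{\kappa/\Lambda}$ and $\epsilon\le1.1\Lambda$.

Write $c_1=c_0/40$. In both cases $\theta\le c_1\sqrt{\Lambda/\kappa}\le c_1\Lambda$ and $s=\kappa\theta^2\le c_1^2\Lambda$. Also $s\epsilon^2/\theta=\kappa\theta\epsilon^2\le1.21c_1$. This proves (9).

**Energy.** Let

$$
u=g^+-g,\qquad e=G-g,\qquad W=\|u\|^2+\|e\|^2.
$$

Since $x^+-(x+pm)=(1-p)m^++pw$, inequality (7) gives

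$$
f(x^+)\le f(x+pm)+\langle g^+,(1-p)m^++pw\rangle-\frac1{2s}\|g^+-g_p\|^2.
$$

Add (8) and use $\|u\|^2\le2\|g^+-g_p\|^2+2\|g_p-g\|^2$. For $U=f(x)-(1-p)\langle g,m\rangle$, this yields

$$
U^+-U\le\langle G,m\rangle+p\langle g^+,w\rangle-\frac{c_0}{2s}W.
$$

Define

$$
E=U+\epsilon\langle g,m\rangle+\tfrac12\|m\|^2=f(x)-(1-\bar p)\langle g,m\rangle+\tfrac12\|m\|^2.
$$

From (6) we have the three identities

$$
\begin{aligned}
\langle g^+,m^+\rangle-\langle g,m\rangle&=\langle g^+,w\rangle+\langle u,m\rangle,\\
\tfrac12\|m^+\|^2-\tfrac12\|m\|^2&=-\theta\|m\|^2-\langle G+\xi,m\rangle+\tfrac12\|w\|^2,\\
g^+&=-w-\theta m-\xi+u-e.
\end{aligned}
$$

Substituting them gives

$$
E^+-E\le-\theta\|m\|^2-\eta\|w\|^2-\frac{c_0}{2s}W
+\bar p\langle u-e-\theta m,w\rangle+\epsilon\langle u,m\rangle-\langle\xi,m+\bar pw\rangle.
$$

By Young's inequality,

$$
\begin{aligned}
|\langle u-e,w\rangle|&\le\tfrac\eta4\|w\|^2+\tfrac2\eta W,\\
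\theta|\langle m,w\rangle|&\le\tfrac\theta4\|m\|^2+\theta\|w\|^2,\\
\epsilon|\langle u,m\rangle|&\le\tfrac\theta4\|m\|^2+\tfrac{\epsilon^2}\theta W.
\end{aligned}
$$

By (9), the total coefficient of $W$ is nonpositive, and

$$
E^+-E\le-\tfrac\theta2\|m\|^2-\tfrac\eta2\|w\|^2-\langle\xi,m+\bar pw\rangle. \tag{10}
$$

By (6), $\mathbb E[-\langle\xi,m+\bar pw\rangle]=\bar p\,\mathbb E\|\xi\|^2\le\bar\sigma^2$.

**Contraction.** Let $V=E+\theta J/10$. Since $\|g\|^2\le2sf(x)$ and $s\le1/50$,

$$
(1-\bar p)|\langle g,m\rangle|\le\tfrac1{20}\big(f(x)+\|m\|^2\big).
$$

Lemma A.2 therefore gives

$$
0.95f(x)+0.4\|m\|^2\le V\le1.25f(x)+0.6\|m\|^2.
$$

Combining (10) with Lemma A.2 and $\theta/5\le\eta/2$, we obtain

$$
\mathbb EV^+\le\mathbb E\Big[V-\frac\theta{10}f(x)-\frac\theta4\|m\|^2\Big]+\bar\sigma^2
\le\Big(1-\frac\theta{13}\Big)\mathbb EV+\bar\sigma^2.
$$

Iterating from $m^0=0$ proves the claim. ∎

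**Proof of Theorem 4.4 and of the upper bounds in Theorems 4.3 and 4.5.** For Theorem 4.4, use Lemma A.1(i) with $\delta=\tau-\frac12$ and $\bar\sigma^2=\gamma^2\sigma^2/(NK)$. Divide the conclusion of Theorem A.3 by $\gamma=\theta^2/\mu$.

With exact gradients, Theorem A.3 and strong convexity give $\rho\le e^{-\theta/26}$. Taking the largest allowed $\theta$ shows $T_\nu=O(\mathcal T(\delta,\kappa)/c_0)$. Lemma A.1(i) then gives the upper bound in Theorem 4.3. Lemma A.1(ii), with $\delta=\operatorname{reach}(\nu)-\frac12$, gives all three upper bounds in Theorem 4.5. ∎

**Proof of the upper bound in Proposition 4.6.** Here $G=(g+g_1)/2$ and $\xi=0$. Take $\theta=c\kappa^{-1/2}$ and $q=\theta^2$, so that $s=c^2$. The constant $c$ will be small, and all $O(\cdot)$ constants below are absolute. Put

$$
Z=f(x)+\|m\|^2,\qquad W=\|g^+-g\|^2+\|g_1^+-g_1\|^2+\|g^+-g_1\|^2.
$$

The vectors $g,g_1,g^+,g_1^+,w$ have norm $O(c\sqrt Z)$. The difference of any two of $g,g_1,g^+,g_1^+,G$ has squared norm $O(W)$. Since $x^+-(x+m)=w$, inequality (7) and cocoercivity give

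$$
\begin{aligned}
f(x^+)-f(x)&\le\langle g^+,m^+\rangle-\tfrac1{2s}\|g^+-g\|^2,\\
f(x^++m^+)-f(x+m)&\le\langle g_1^+,m^++w\rangle-\tfrac1{2s}\|g_1^+-g_1\|^2,\\
0&\le\langle g^+-g_1,w\rangle-\tfrac1s\|g^+-g_1\|^2.
\end{aligned}
$$

Add these with weights $\frac12,\frac12,\frac14$, and use $2w=-g-g_1-2\theta m$. For

$$
E_0=\tfrac12\big(f(x)+f(x+m)\big)+\tfrac12\|m\|^2-\langle G,m\rangle,
$$

the result is

$$
E_0^+-E_0\le-\theta\|m\|^2+\tfrac14\big\langle2(g_1^+-g_1)+(g^+-g)-2\theta m,\ w\big\rangle-\frac W{4s}.
$$

Since $w=-G-\theta m$, the middle term equals

$$
-\tfrac14\big(\|g_1^+\|^2-\|g_1\|^2\big)-\tfrac18\big(\|g^+\|^2-\|g\|^2\big)+O(W)+O(c\theta Z).
$$

Let $E=E_0+\frac14\|g_1\|^2+\frac18\|g\|^2$, so that $E=f(x)+\frac12\|m\|^2+O(cZ)$. For small $c$, the term $-W/(4s)$ absorbs $O(W)$, and

$$
E^+-E\le-\theta\|m\|^2+O(c\theta Z).
$$

By Lemma A.2, $V=E+\theta J/10$ satisfies $Z/4\le V\le2Z$ and $V^+-V\le-\theta Z/20$ once $c$ is small enough. Hence $V^+\le(1-\theta/40)V$. ∎

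## Appendix B. Lower Bounds

Gradients are exact throughout this appendix. Fix a tuning with $\rho=\rho(\gamma,\beta)<1$, and let $\bar t=\int t\,d\nu$. Quadratics show that a fast method needs small damping. We then construct cycles that rule out damping that is too small.

**Lemma B.1 (Quadratic constraints).** We have $s<4$ and

$$
\frac1{1-\rho}\ge\max\Big\{\sqrt{\frac\kappa s},\ \frac{\kappa(\theta+q)}{2s}\Big\}. \tag{11}
$$

In particular, $T_\nu\ge\sqrt\kappa/2$ for every rule, and $\beta=0$ forces $1/(1-\rho)\ge\kappa/8$.

*Proof.* On $f(x)=\lambda x^2/2$ with $\lambda\in[q,s]$, the recursion has characteristic polynomial

$$
\Pi(\zeta)=(\zeta-1)(\zeta-\beta)+\lambda\big((1+\bar t)\zeta-\bar t\big).
$$

The rest state $(x^0,x^{-1})=(1,1)$ and its successor $(1-\lambda,1)$ span $\mathbb R^2$. Hence both roots $\zeta_1,\zeta_2$ have modulus at most $\rho$.

At $\lambda=s$, the inequality $\Pi(-1)>0$ gives $s<4$. At $\lambda=q$, we have $(1-\rho)^2\le\Pi(1)=q$ and

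$$
\frac2{1-\rho}\ge\frac1{1-\zeta_1}+\frac1{1-\zeta_2}=\frac{\Pi'(1)}{\Pi(1)}\ge\frac{\theta+q}q.\qquad∎
$$

**Rotating orbits.** Identify $\mathbb R^2$ with $\mathbb C$. Let $\phi=2\pi/n\le2/5$ for an integer $n$, and let $\omega=e^{\mathrm i\phi}$. Along the orbit $x^r=\omega^r$, the queries are $\omega^rz(t)$, where

$$
z(t)=1+t(1-\bar\omega).
$$

For $0<\eta\le1\le\ell$, call $P:\mathbb C\to\mathbb R$ an *$(\eta,\ell)$-lagging potential* if it is convex and $\ell$-smooth, $P(\omega z)=P(z)$ for all $z$, and

$$
\Gamma:=\int\nabla P(z(t))\,\nu(dt)\quad\text{satisfies}\quad|\Gamma-1|\le\tfrac12,\qquad\operatorname{Im}\Gamma\le-\eta\phi.
$$

The last condition says that the averaged force $-\Gamma$ pushes the orbit forward.

**Lemma B.2 (Lag requires damping).** If an $(\eta,\ell)$-lagging potential exists and $6\ell\phi^2\le s$, then $\theta+q>\eta\phi^2/24$.

*Proof.* Suppose $\theta+q\le\eta\phi^2/24$. We construct a trajectory that starts from rest and does not converge, which contradicts $\rho<1$.

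**The cycle.** Put $m=1-\bar\omega$ and $\lambda=2-2\cos\phi\in[\phi^2/2,\phi^2]$. Write $\Gamma=p_1-p_2m$ with $p_1,p_2$ real. Then

$$
p_2=-\frac{\operatorname{Im}\Gamma}{\sin\phi}\ge\eta,\qquad
p_1=\operatorname{Re}\Gamma+|\operatorname{Im}\Gamma|\tan\frac\phi2\in[\tfrac12,2].
$$

Define $f_0(z)=\frac a2|z|^2+bP(z)$, where

$$
a=\frac{\lambda p_2-\theta p_1}{p_2+\bar tp_1},\qquad b=\frac{\theta+\lambda\bar t}{p_2+\bar tp_1}\ge0.
$$

These coefficients solve $a+bp_1=\lambda$ and $a\bar t-bp_2=-\theta$. Since $\theta p_1\le\lambda p_2/2$,

$$
a\ge\frac\lambda2\cdot\frac{p_2}{p_2+2}\ge\frac{\eta\phi^2}{12}\ge2q.
$$

Also $a\le\lambda$ and $b\le2\lambda$, so $a+b\ell\le3\ell\phi^2\le s/2$. Thus $f_0\in\mathcal F_{2q,s/2}$. Moreover,

$$
\int\nabla f_0(z(t))\,\nu(dt)=a(1+\bar tm)+b\Gamma=\lambda-\theta m=\beta m-(\omega-1).
$$

By rotational invariance, $x^r=\omega^r$ for $r\in\mathbb Z$ solves the recursion on $f_0$.

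**Starting from rest.** Our inequalities imply $s\ge144q$. For $\lambda'\in(2q,s/2)$, let $y_r$ be the scalar trajectory on $\lambda'y^2/2$ with $y_0=y_{-1}=1$. Since $\rho<1$, we have $y_r\to0$.

For each $r\ge1$ and $t\in\operatorname{supp}\nu$, the query $y_r+t(y_r-y_{r-1})$ is a polynomial in $\lambda'$. It is nonconstant, because every increment $y_k-y_{k-1}$ with $k\ge1$ has derivative $-\sum_{j=0}^{k-1}\beta^j<0$ at $\lambda'=0$. Choose $\lambda'$ outside a countable set so that none of these queries equals $1$. As they tend to $0$, they all stay at least some distance $\iota>0$ from $1$.

Let $X^0=(1,Y)\in\mathbb C\times\mathbb R$ and $v=1-\omega-\nabla f_0(1)$. Fix a smooth function $\Psi$ that is supported in the open unit ball and equals $1$ near the origin. For $X=(z,y)$, set

$$
f(X)=f_0(z)+\frac{\lambda'}2y^2+\big\langle(v,0),X-X^0\big\rangle\,\Psi\Big(\frac{X-X^0}{\iota Y}\Big).
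$$

The last term has Hessian of norm $O(1/Y)$, so $f\in\mathcal F_{q,s}$ for large $Y$.

Start from rest at $X^0$. The first round queries only $X^0$ and moves to $(\omega,Yy_1)$. By induction, every later query lies outside the support of the last term, and the iterates are $(\omega^r,Yy_r)$. They do not converge. ∎

We build lagging potentials by smoothing a maximum of affine functions.

**Lemma B.3 (Smoothing).** Let $\mathcal A$ be a finite family of affine functions on $\mathbb C$, closed under composition with $z\mapsto\omega z$, and let $\ell>0$. There is a convex, $\ell$-smooth function $P$ with $P(\omega z)=P(z)$ and the following property. If $z\in\mathbb C$ and a nonempty $I\subset\mathcal A$ satisfy

$$
\max_{A\in I}A(z)-A'(z)\ge\frac1{2\ell}\max_{A\in I}|\nabla A-\nabla A'|^2\qquad\text{for all }A'\in\mathcal A\setminus I, \tag{12}
$$

then $\nabla P(z)\in\operatorname{conv}\{\nabla A:A\in I\}$.

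*Proof.* Let $\tilde A=A+|\nabla A|^2/(2\ell)$, $M=\max_{A\in\mathcal A}\tilde A$, and $M_I=\max_{A\in I}\tilde A$. Take the Moreau envelope

$$
P(z)=\min_y\Big\{M(y)+\frac\ell2|y-z|^2\Big\}.
$$

It is convex, $\ell$-smooth and invariant. Also, $\nabla P(z)=u$ if and only if $u\in\partial M(z-u/\ell)$.

Let $u$ be the gradient at $z$ of the envelope of $M_I$, and let $y=z-u/\ell$. Then $u\in\partial M_I(y)\subset\operatorname{conv}\{\nabla A:A\in I\}$. Every $A\in\mathcal A$ satisfies

$$
\tilde A(y)=A(z)+\frac{|\nabla A-u|^2-|u|^2}{2\ell},
$$

so (12) implies $M(y)=M_I(y)$. Since $M\ge M_I$ everywhere, $u\in\partial M(y)$. ∎

**Lemma B.4 (Three lagging potentials).**

(a) Suppose $\operatorname{reach}(\nu)=\frac12-\vartheta$ with $\vartheta>0$. If $\phi^2\le c\vartheta$, there is a $(\vartheta/4,\ C/\vartheta)$-lagging potential. The constants are absolute.

(b) Let $0<\varsigma\le\frac12$ and $\epsilon=\varsigma^2/32$. Suppose $\nu([0,\frac12-\varsigma])\ge\varsigma$ and $\operatorname{supp}\nu\subset[0,\frac12+\frac{\epsilon\phi}2]$. If $\phi\le c$, there is a $(c\phi,\ C/\phi)$-lagging potential. The constants depend only on $\varsigma$.

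(c) Suppose $a+\nu((a,1])=\frac12$ for some $0\le a<\frac12$, and $\operatorname{supp}\nu\subset[0,1)$. If $\phi\le c$, there is a $(c\phi,\ C/\phi)$-lagging potential. The constants depend only on $\nu$.

*Proof.* The positive constants $c,C$ may change from line to line, with the stated dependence.

**Common estimates.** For $t\in[0,1]$, let

$$
Q_\alpha(t)=\langle e^{\mathrm i\alpha\phi},z(t)\rangle=(1+t)\cos\alpha\phi-t\cos(\alpha+1)\phi.
$$

Taylor expansion gives, uniformly for $|\alpha|\le30$,

$$
Q_\alpha(t)=1+\frac{\phi^2}2(t+2t\alpha-\alpha^2)+O(\phi^4). \tag{13}
$$

For larger $|\alpha|$, use $|\cos\alpha\phi-\cos(\alpha+1)\phi|\le(|\alpha|+\frac12)\phi^2$, together with $y^2/10\le1-\cos y\le y^2/2$ for $|y|\le4$. These give

$$
\frac{\alpha^2\phi^2}{20}\le1-Q_\alpha(t)\le\alpha^2\phi^2\qquad(21\le|\alpha|\le4/\phi). \tag{14}
$$

Given a corner position $t_*\in[0,\frac34]$, put $\alpha=t_*-\frac12$ and

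$$
A_j(z)=\langle e^{\mathrm i(\alpha+j)\phi},z\rangle,\qquad-n/2<j\le n/2.
$$

From now on, affine functions are evaluated at $z(t)$. For $k\in\{0,1\}$ and $|j|\le25$, equation (13) gives

$$
A_k-A_j=\phi^2(j-k)\Big(t_*+\frac{k+j-1}2-t\Big)+O(\phi^4).
$$

For $|j|>25$, equations (13) and (14) give $A_k-A_j\ge cj^2\phi^2$. Consequently, for small $\phi$,

$$
\begin{aligned}
A_0-A_1&=\phi^2(t_*-t)+O(\phi^4),\\
A_1-A_2&=\phi^2(1+t_*-t)+O(\phi^4),\\
A_0-A_j&\ge cj^2\phi^2\quad\text{if }j\le-1,\text{ or if }j\ge2\text{ and }t\le t_*,\\
A_1-A_j&\ge cj^2\phi^2\quad\text{if }j\ge3.
\end{aligned} \tag{15}
$$

In each construction below, $\Gamma=1+O(\phi)$. Only its imaginary part needs checking.

**(a) One polygon.** Let $a$ attain the minimum in (3). Take $t_*=a+\vartheta/2\in[\vartheta/2,\frac12]$ and $\mathcal A=\{A_j\}$.

If $\phi^2\le c\vartheta$, then (15) shows that $\max(A_0,A_1)-A_j\ge c\vartheta j^2\phi^2$ for all $t\in[0,1]$ and $j\notin\{0,1\}$. For $t\le a$, it also shows that $A_0-A_1\ge c\vartheta\phi^2$. The slopes satisfy $|\nabla A_k-\nabla A_j|\le|k-j|\phi$.

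Thus, with $\ell=C/\vartheta$, condition (12) holds for $I=\{A_0,A_1\}$ at every $t$, and for $I=\{A_0\}$ at every $t\le a$. Therefore

$$
\Gamma=(1-w)e^{\mathrm i\alpha\phi}+we^{\mathrm i(\alpha+1)\phi}\quad\text{for some }0\le w\le\nu((a,1]).
$$

By the choice of $a$, we have $\alpha+w\le-\vartheta/2$. Hence $\operatorname{Im}\Gamma=(\alpha+w)\phi+O(\phi^3)\le-\vartheta\phi/4$.

**Two polygons.** In (b) and (c) we take $\mathcal A=\{A_j\}\cup\{A_j+\phi B_j\}$, where

$$
B_j(z)=\pm\big(\langle e^{\mathrm i(j+\alpha')\phi},z\rangle-1-b\phi^2\big).
$$

The sign and the constants $|\alpha'|\le2$ and $b$ will be chosen independently of $\phi$. Both $A_j$ and $A_j+\phi B_j$ are said to have index $j$.

The slope of a piece of index $j$ differs from that of a piece of index $0$ or $1$ by at most $(|j|+3)\phi$. So, with $\ell=C/\phi$, a lead of $c(1+j^2)\phi^3$ over a piece of index $j$ is enough for (12). We call such a lead *sufficient*.

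By (13) and (14), $|B_j|\le C(1+j^2)\phi^2$. Hence, for small $\phi$, a gap $A_k-A_j\ge c(1+j^2)\phi^2$ gives $A_k$ a sufficient lead over both pieces of index $j$.

**(b) A corner just beyond the last query.** Take $t_*=\frac12+\epsilon\phi$, the minus sign, and $\alpha'=\varsigma/16$. By (13), we can choose $b$ so that

$$
\begin{aligned}
B_0&=\phi^2\big(\tfrac12+\alpha'\big)\big(\tfrac12-\tfrac\varsigma2-t\big)+O(\phi^4),\\
B_1-B_0&=\phi^2\big(\tfrac12+\alpha'-t\big)+O(\phi^4).
\end{aligned}
$$

Let $t\in\operatorname{supp}\nu$. We claim that $A_0$ has a sufficient lead over every piece of nonzero index. For $j\notin\{0,1\}$ this follows from (15). It also follows for $j=1$ when $t\le\frac12-\alpha'$. In the remaining case $j=1$ and $t>\frac12-\alpha'$, we have

$$
A_0-A_1\ge\frac\epsilon2\phi^3-O(\phi^4),\qquad
B_1\le\Big(-\frac{7\varsigma}{32}+\frac\varsigma8\Big)\phi^2+O(\phi^4)<0.
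$$

This proves the claim, so (12) holds with $I=\{A_0,\ A_0+\phi B_0\}$.

If moreover $t\le\frac12-\varsigma$, then $B_0\ge\varsigma\phi^2/5$, and (12) holds with $I=\{A_0+\phi B_0\}$. These queries have total mass at least $\varsigma$. Hence, for some $w\in[\varsigma,1]$,

$$
\Gamma=e^{\mathrm i\epsilon\phi^2}-w\phi e^{\mathrm i\alpha'\phi},\qquad
\operatorname{Im}\Gamma\le\Big(\epsilon-\frac{\varsigma^2}{16}\Big)\phi^2+O(\phi^4)\le-\frac\epsilon2\phi^2.
$$

**(c) A corner inside the path.** Let $w=\nu((a,1])=\frac12-a>0$, and let $a'$ be the smallest atom above $a$. Take $t_*=a+w\phi/8$, the plus sign, and $\alpha'=-5/4$. By (13), we can choose $b$ so that

$$
\begin{aligned}
B_1&=\frac{\phi^2}4\Big(t-\frac{a+a'}2\Big)+O(\phi^4),\\
B_0-B_1&=-\phi^2\big(t+\tfrac34\big)+O(\phi^4).
\end{aligned}
$$

At an atom $t\le a$, we have $B_0,B_1\le-c\phi^2$ and $A_0-A_1\ge w\phi^3/8-O(\phi^4)$. Together with (15), this gives (12) for $I=\{A_0\}$.

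At an atom $t\ge a'$, we have $B_1\ge c\phi^2$. Since $a<t<1$ and there are finitely many atoms, (15) gives $A_1-A_j\ge c(1+j^2)\phi^2$ for all $j\ne1$. So (12) holds for $I=\{A_1+\phi B_1\}$. Therefore

$$
\Gamma=(1-w)e^{\mathrm i\alpha\phi}+we^{\mathrm i(\alpha+1)\phi}+w\phi e^{-\mathrm i\phi/4}.
$$

As $\alpha+w=w\phi/8$, we get $\operatorname{Im}\Gamma=-w\phi^2/8+O(\phi^3)\le-w\phi^2/16$. ∎

**Proof of the lower bounds.** Every interval $[\phi_0/2,\phi_0]$ with $0<\phi_0\le2/5$ contains an angle $2\pi/n$. Recall also that $s<4$.

*Reach below one half.* Suppose $\operatorname{reach}(\nu)=\frac12-\vartheta$ with $\vartheta>0$. Apply Lemma B.4(a), taking $\phi_0^2$ to be a small enough absolute multiple of $\vartheta s$. Then $6\ell\phi^2\le s$, and Lemma B.2 gives $\theta+q\ge c\vartheta^2s$. By (11),

$$
\frac1{1-\rho}\ge c\,\vartheta^2\kappa. \tag{16}
$$

*The critical estimate.* Take $\phi_0$ to be a small enough constant multiple of $s$, and suppose Lemma B.4(b) or (c) applies. Again $6\ell\phi^2\le s$, and Lemma B.2 gives $\theta+q\ge cs^3$. By (11),

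$$
\frac1{1-\rho}\ge c\max\Big\{\kappa s^2,\sqrt{\frac\kappa s}\Big\}
\ge c\,(\kappa s^2)^{1/5}\Big(\frac\kappa s\Big)^{2/5}=c\,\kappa^{3/5}. \tag{17}
$$

*Theorem 4.5 and Proposition 4.6.* Part 1 of the theorem follows from (16). Part 2 and the proposition follow from Lemma B.1. For part 3, let $a\le\frac12$ attain the minimum in (3). If $a<\frac12$, Lemma B.4(c) applies. If $a=\frac12$, then $\nu$ is supported in $[0,\frac12]$ and has an atom below $\frac12$, so Lemma B.4(b) applies for some $\varsigma>0$. In both cases (17) holds.

*Theorem 4.3.* Let $\delta=\tau-\frac12$. At least $\lceil K/4\rceil$ nodes of $\nu_{K,\tau}$ lie in $[0,\frac14]$. We may therefore use Lemma B.4(b) with $\varsigma=\frac14$, and all constants are absolute. Its support condition holds whenever $\delta\le c's$, for an absolute $c'>0$.

If $\delta\le0$, then (17) always holds. If $\delta<0$, then (16) holds as well, with $\vartheta=|\delta|$ by (4). Thus, for $\delta\le0$,

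$$
\frac1{1-\rho}\ge c\max\{\kappa^{3/5},\ \delta^2\kappa\}=c\,\mathcal T(\delta,\kappa).
$$

If $\delta>0$, there are two cases. When $\delta\le c's$, inequality (17) holds. When $s<\delta/c'$, inequality (11) gives $1/(1-\rho)\ge\sqrt{c'\kappa/\delta}$. Thus

$$
\frac1{1-\rho}\ge c\min\Big\{\kappa^{3/5},\ \sqrt{\kappa/\delta}\Big\}=c\,\mathcal T(\delta,\kappa).
$$

Taking the infimum over tunings completes the proof. ∎
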